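\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ro}{\mathcal{R}_{o}}
\newcommand{\Cg}{\mathsf{C}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{On the Capacity of the Gaussian Multiple Access Channel with Feedback and One Informed Transmitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$-user Gaussian multiple access channel (MAC) with perfect feedback is studied when an additive i.i.d.\ Gaussian interference of power $Q$ is known non-causally to Transmitter~1 only. The channel is shown to behave like an interference-free MAC with feedback in which Transmitter~1 has a modified power and gives up an explicit amount of rate. For every $K$ and all parameters, this reduction is accurate to within one noise power $N$: it gives an outer bound at power $P_1$ that is achievable at power $P_1+N$.

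For two users, the entire capacity region is found when $P_2\ge 5(P_1+N)^2/N$ and $Q\ge 5(P_1+N)^3/(NP_1)$. For all parameters, a boundary arc next to the largest rate of the informed user is found, as is the exact condition under which the uninformed user can attain its interference-free capacity. The coding scheme takes an arbitrary interference-free feedback code and rotates the signals of all users together so that the interference supplies part of the signal of Transmitter~1.
\end{abstract}

\section{Introduction}

Gaussian interference that a transmitter knows in advance does not reduce the capacity of its channel \cite{Costa}, and the same holds on a MAC when every transmitter knows it \cite{KSS}. Feedback enlarges the capacity region of the two-user Gaussian MAC to the one found by Ozarow \cite{Ozarow}. Wu, Vishwanath and Arapostathis \cite{WVA}, building on \cite{SK,MW}, proved that Ozarow's region survives interference known to both transmitters. They remarked that their precancellation needs the interference at both. Recent work adds state estimation to the feedback dirty-paper MAC \cite{Xia}.

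The natural next question is what happens when only one transmitter is informed. Without feedback this problem has a long history \cite{KL,SSV,PZEK}. It contains the helper problem, in which the informed transmitter has no message \cite{MK,Sun}. Yang, Liang, Shamai and Poor \cite{YLSP} found the sum capacity and the corner points, and the whole region in some cases. Related models allow conferencing \cite{PSS}, cribbing by the informed encoder \cite{BL}, or feedback with strictly causal state knowledge \cite{LSY}. We know of no earlier capacity result for the Gaussian MAC with output feedback and finite-power interference known non-causally to one transmitter.

The difficulty is that feedback helps by correlating the inputs, and correlation is built from past outputs. These contain interference that the uninformed transmitters can neither remove nor precancel.

\subsection{Our contributions}
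We reduce the problem to the interference-free MAC with feedback. Both directions of the reduction treat codes as black boxes. They therefore apply for three or more users, where the interference-free region is not known in general. We find that:
\begin{itemize}
\item For every number of users and all parameters, the capacity region is determined by the interference-free regions up to a change of $N$ in the power of the informed transmitter.
\item For two users, the capacity region is given exactly by two inequalities once $P_2$ and $Q$ exceed explicit thresholds. This also solves the helper problem with feedback in that range.
\item For two users and all parameters, the boundary is determined near the largest value of $R_1$ and on the line $R_2=\frac12\log(1+P_2/N)$.
\end{itemize}
Outside the stated range we do not determine the rest of the two-user boundary exactly.

\subsection{Organization}
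Section~\ref{sec:def} gives the model and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} constructs and analyzes the coding scheme. The remaining proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:conclude} concludes.

\section{Notations and Preliminaries}\label{sec:def}

\subsection{Notation}
Logarithms are natural, and $\Cg(x)=\frac12\log(1+x)$. We write $Y^n=(Y_1,\ldots,Y_n)$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Rate tuples $R=(R_1,\ldots,R_K)$ are always nonnegative, and $e_1=(1,0,\ldots,0)$.

\subsection{Models and definitions}
Let $K\ge2$. The channel is
\begin{equation*}
Y_t=\sum_{i=1}^K X_{i,t}+S_t+Z_t ,
\end{equation*}
where $S_t\sim\mathcal N(0,Q)$ and $Z_t\sim\mathcal N(0,N)$ are independent i.i.d.\ sequences. The numbers $Q,N,P_1,\ldots,P_K$ are positive.

\begin{defn}
A code of length $n$ carries uniform messages $W_1,\ldots,W_K$, independent of each other and of $(S^n,Z^n)$. Its inputs are
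\begin{equation*}
X_{1,t}=f_{1,t}(W_1,Y^{t-1},S^n),\qquad X_{i,t}=f_{i,t}(W_i,Y^{t-1})\quad(i\ge2),
\end{equation*}
with $\sum_t\Exp X_{i,t}^2\le nP_i$. The decoder sees only $Y^n$. The capacity region $\CC(P_1)$ is the closure of the set of rate tuples achievable with vanishing average error probability.
\end{defn}

The \emph{clean region} $\CC_0(T,\nu)$ is the feedback capacity region when there is no interference, Transmitter~1 has power $T$, and the noise variance is $\nu$. The powers $P_2,\ldots,P_K$ are unchanged. For $K=2$, Ozarow's theorem \cite{Ozarow} says that $\CC_0(T,\nu)$ is the union over $\lambda\in[0,1]$ of the sets
\begin{equation}\label{eq:ozarow}
R_1\le \Cg\Bigl(\frac{(1-\lambda^2)T}{\nu}\Bigr),\quad
R_2\le \Cg\Bigl(\frac{(1-\lambda^2)P_2}{\nu}\Bigr),\quad
R_1+R_2\le \Cg\Bigl(\frac{T+P_2+2\lambda\sqrt{TP_2}}{\nu}\Bigr).
\end{equation}

All these capacity regions are convex and are closed under lowering rates. We often use \emph{idling}: a code that exceeds its powers by a factor of at most $1+\epsilon$ becomes admissible after $\epsilon n$ silent slots are appended.

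\section{Main results}\label{sec:results}

For $\gamma\in[-\sqrt{P_1},\sqrt{P_1}]$ define
\begin{equation}\label{eq:par}
p=P_1-\gamma^2,\qquad q=(\sqrt Q-\gamma)^2,\qquad \Sigma=p+q+N,\qquad g=\frac{p+N}{\Sigma}.
\end{equation}
As in generalized dirty paper coding \cite{KL,SSV}, $\gamma^2$ is the power spent on subtracting interference. What remains is signal power $p$ and interference power $q$. Let $\Ro(P_1)$ be the closure of
\begin{equation}\label{eq:Ro}
\bigcup_{|\gamma|\le\sqrt{P_1}}\Bigl\{R:\ R+\tfrac12\log(1/g)\,e_1\in\CC_0(p+q,N)\Bigr\}.
\end{equation}

\begin{thm}\label{thm:reduction}
For every $K\ge2$ and all parameters,
\begin{equation*}
\CC(P_1)\subseteq\Ro(P_1)\subseteq\CC(P_1+N).
\end{equation*}
In particular, $\frac{P_1}{P_1+N}\,\Ro(P_1)\subseteq\CC(P_1)$.
\end{thm}

The accuracy does not depend on $K$, on $Q$, or on the other powers. The second inclusion is a case of the following inner bound, which also allows part of the interference to be treated as noise.

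\begin{thm}\label{thm:inner}
Let $K\ge2$, $T>0$, $\sigma\ge0$ and $0\le\phi<\pi/2$. Put $\nu=N+\sigma^2$ and $h=-\log\cos\phi$. Suppose that $h<\Cg(T/\nu)$ and
\begin{equation}\label{eq:power}
\bigl(\sqrt T-\sqrt Q\sin\phi\bigr)^2+\bigl(\sigma-\sqrt Q\cos\phi\bigr)^2\le P_1 .
\end{equation}
Then every rate tuple $R$ with $R+he_1\in\CC_0(T,\nu)$ belongs to $\CC(P_1)$.
\end{thm}

For two users, a suitable $\sigma$ removes the gap in Theorem~\ref{thm:reduction} over a range of parameters. Let $\mathcal A$ be the set of rate pairs that satisfy
\begin{align}
R_1&\le \Cg\Bigl(\frac{(1-r^2)p}{N}\Bigr),\label{eq:A1}\\
R_1+R_2&\le \Cg\Bigl(\frac{p+gP_2+2r\sqrt{g\,pP_2}}{N}\Bigr)\label{eq:A2}
\end{align}
for some $|\gamma|\le\sqrt{P_1}$ and $r\in[0,1]$.

\begin{thm}\label{thm:cap}
Let $K=2$. Then $\CC(P_1)\subseteq\mathcal A$, and the following hold.
\begin{enumerate}
\item[(i)] $\CC(P_1)=\mathcal A$ whenever
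\begin{equation}\label{eq:range}
P_2\ge\frac{5(P_1+N)^2}{N}\quad\text{and}\quad Q\ge\frac{5(P_1+N)^3}{NP_1}.
\end{equation}
\item[(ii)] For all parameters there is $\delta>0$ such that $\CC(P_1)$ and $\mathcal A$ coincide on the set $R_1\ge\Cg(P_1/N)-\delta$.
\end{enumerate}
\end{thm}

The next result describes the opposite end of the boundary.

\begin{thm}\label{thm:face}
Let $K=2$, with arbitrary parameters. The pair $(R_1,\Cg(P_2/N))$ belongs to $\CC(P_1)$ if and only if
\begin{equation*}
0\le R_1\le\max_{|\gamma|\le\sqrt{P_1}}\Cg\Bigl(\frac{p+gP_2}{N}\Bigr)-\Cg\Bigl(\frac{P_2}{N}\Bigr).
\end{equation*}
Hence the uninformed user can attain $\Cg(P_2/N)$ exactly when $p+gP_2\ge P_2$ for some $\gamma$.
\end{thm}

Under \eqref{eq:range}, taking $r=1$ shows that the sum capacity and the helper capacity (the largest $R_2$) both equal
\begin{equation}\label{eq:sum}
\max_{|\gamma|\le\sqrt{P_1}}\Cg\Bigl(\frac{(\sqrt p+\sqrt{gP_2})^2}{N}\Bigr).
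\end{equation}
Without feedback the sum capacity is $\max_\gamma\Cg((p+gP_2)/N)$ \cite{YLSP}. In this range, therefore, feedback makes the effective powers $p$ and $gP_2$ add fully coherently. For $N=P_1=1$, $P_2=20$ and $Q=40$, it raises the sum capacity from about $0.78$ to about $1.15$ bits.

\section{Running a clean feedback code over the channel with interference}\label{sec:scheme}

This section proves Theorem~\ref{thm:inner}. We first give Transmitter~1 a \emph{link of rate $h$}. This means that, at a bounded number of fixed times in a block of length $n$, it may announce an index without error to all other terminals. The indices have fixed sizes totalling at most $nh+o(n)$ nats, and may depend on everything Transmitter~1 knows. We then show that the link can be removed at a cost of $h$ in $R_1$ alone.

\subsection{Concatenation and removal of the link}

A \emph{strategy} of length $n$ consists of encoders as in a code, with two changes. The messages are replaced by arbitrary independent random vectors $A_1,\ldots,A_K$. All terminals also share a random variable $\Omega$, independent of these vectors and of $(S^n,Z^n)$. Let $\tilde Y$ denote $Y^n$ together with any announcements.

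\begin{lem}\label{lem:concat}
On the clean channel or the channel with interference, suppose a strategy meets the expected power constraints. Then the rates
\begin{equation*}
R_i=\frac1n I(A_i;\tilde Y\mid A_{i+1},\ldots,A_K,\Omega)
\end{equation*}
are approached by deterministic codes that meet the power constraints for every realization. These codes need no larger link rate than the strategy.
\end{lem}

\begin{IEEEproof}
Repeat the strategy $B$ times on disjoint slots, with independent copies of $\Omega$. Interleave the repetitions so that they reach each announcement together. This gives $B$ uses of a memoryless MAC with inputs $A_i$ and output $(\tilde Y,\Omega)$. Codebooks drawn i.i.d.\ from the laws of the $A_i$, decoded in the order $K,\ldots,1$, approach the stated rates \cite{EK}.

Over this ensemble, the energies that a transmitter spends in the $B$ repetitions are i.i.d. Let Transmitter~$i$ fall silent when its total would exceed $(1+\epsilon)BnP_i$. By the law of large numbers this has vanishing probability. Now fix codebooks and values of $\Omega$ with small error probability, apply idling, and let $\epsilon\to0$.
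\end{IEEEproof}

Apply the lemma to a reliable code, with $A_i=W_i$. By Fano's inequality, every point of $\CC(P_1)$ is approached by codes that meet the power constraints for every realization.

\begin{lem}\label{lem:link}
Suppose $R$ is achievable with a link of rate $h<R_1$, by codes that meet the power constraints for every realization. Then $R-he_1\in\CC(P_1)$.
\end{lem}

\begin{IEEEproof}
Take $b\in\CC(P_1)$ with $b_1>0$. Replace each announcement by a code of rates arbitrarily close to $b$, run on newly inserted slots. In that code Transmitter~1 sends the announcement and the other transmitters send new data. A shared random shift of the index makes the announcement uniform, and can be fixed afterwards. Padding by $o(n)$ nats makes all inserted lengths tend to infinity.

Every transmitter sees the output, so it can run the receiver's decoder and recover the announcement. There are boundedly many announcements, so the error probability vanishes. The power constraints hold even after an error, because each component meets them for every realization.

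Asymptotically, the inserted codes occupy $nh/b_1$ slots. Hence $\CC(P_1)$ contains the tuple $b'$ given by
\begin{equation*}
b_1'=\frac{b_1R_1}{b_1+h},\qquad b_i'=\frac{b_1R_i+hb_i}{b_1+h}\quad(i\ge2).
\end{equation*}
Iterate this map, starting from $b=\Cg(P_1/(N+Q))\,e_1$. We have
\begin{equation*}
\frac1{b_1'}=\frac1{R_1}+\frac h{R_1}\cdot\frac1{b_1},\qquad
b_i'-R_i=\frac h{b_1+h}\,(b_i-R_i).
\end{equation*}
Since $h<R_1$, the first coordinate converges to $R_1-h>0$. The others then converge to $R_i$. The region $\CC(P_1)$ is closed, so it contains the limit.
\end{IEEEproof}

\subsection{Coding scheme}

Let $R^\circ=R+he_1\in\CC_0(T,\nu)$. Mixing $R^\circ$ with an arbitrarily small share of $\Cg(T/\nu)e_1$, we may assume that $R_1^\circ>h$.

{\bf Before transmission}. Fix $\epsilon>0$. By Fano's inequality there is a clean code for $(T,\nu)$, of some length $\ell$, whose decisions satisfy $I(W_i;\hat W_i)\ge\ell(R_i^\circ-\epsilon)$ for all $i$. We may assume that Transmitter~1 spends expected energy exactly $\ell T$. To arrange this, start from a long code and append one slot in which Transmitter~1 sends a suitable constant.

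{\bf Schedule}. Use $L\ge\ell$ batches, each of $k$ copies of this code with independent messages. There are $L+\ell-1$ rounds of $m=k\ell$ channel uses each. Batch $\beta$ performs its $t$th step in round $\beta+t-1$, in the $t$th group of $k$ coordinates.

In a given round, let $a_i\in\mathbb R^m$ list the symbols that the copies require from Transmitter~$i$, with zeros in unused coordinates. The rounds $\ell,\ldots,L$ use every coordinate and are called \emph{full}.

{\bf Choice of rotation}. Let $S,Z\in\mathbb R^m$ be the interference and noise of the round. For each round, $\Omega$ supplies $M=\lceil e^{mh}\rceil$ Haar-distributed orthogonal matrices $O_1,\ldots,O_M$ and a vector $G\sim\mathcal N(0,I_m)$, all independent.

Put $u=a_1/|a_1|$, or a fixed unit vector if $a_1=0$. Transmitter~1 announces the index $j$ that maximizes $\langle O_ju,S\rangle$. It then defines $\xi$, a unit vector $w\perp u$, and a vector $E$ by
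\begin{equation}\label{eq:E}
O_j^{\mathsf T}S=|S|\bigl(\xi u+\sqrt{1-\xi^2}\,w\bigr),\qquad
E=\langle G,u\rangle u+|G_\perp|\,w,
\end{equation}
where $G_\perp=G-\langle G,u\rangle u$.

{\bf Transmission}. The inputs of the round are
\begin{equation*}
X_1=O_j(a_1+\sigma E)-S,\qquad X_i=O_ja_i\quad(i\ge2).
\end{equation*}
Every terminal computes
\begin{equation}\label{eq:emul}
O_j^{\mathsf T}Y=\sum_{i=1}^Ka_i+\sigma E+O_j^{\mathsf T}Z
\end{equation}
and passes its coordinates to the copies as their channel outputs.

{\bf Analysis of the noise}. Condition on all messages and all earlier rounds, which fixes the $a_i$. Given $S$, the vectors $O_1^{\mathsf T}S/|S|,\ldots,O_M^{\mathsf T}S/|S|$ are independent and uniform on the sphere. The choice of $j$ depends only on their components along $u$. Hence $w$ is uniform on the unit sphere of $u^\perp$, and it is independent of $G$.

Thus $E$ is obtained from $G$ by replacing the direction of $G_\perp$ with an independent uniform direction. Its conditional law is exactly $\mathcal N(0,I_m)$. Also $O_j^{\mathsf T}Z\sim\mathcal N(0,NI_m)$, independently of $E$.

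The total noise in \eqref{eq:emul} is therefore $\mathcal N(0,\nu I_m)$, independent of the messages and of earlier rounds. It follows that the $Lk$ copies are independent runs of the clean code on its intended channel.

{\bf Analysis of the power}. For $i\ge2$, rotation preserves energy. For Transmitter~1, \eqref{eq:E} gives
\begin{equation}\label{eq:energy}
|X_1|^2=\bigl(|a_1|+\sigma\langle G,u\rangle-\xi|S|\bigr)^2+\bigl(\sigma|G_\perp|-\sqrt{1-\xi^2}\,|S|\bigr)^2 .
\end{equation}
Let $k\to\infty$. A coordinate of a uniform unit vector exceeds $x\in[0,1)$ with probability $(1-x^2)^{m/2}e^{o(m)}$. Since $\xi$ is the largest of $M$ independent such coordinates,
\begin{equation*}
\xi\to\sqrt{1-e^{-2h}}=\sin\phi\quad\text{in probability.}
\end{equation*}
A full round contains $k$ independent samples of each step of the clean code, so $|a_1|^2/m\to T$ in $L^1$. Consequently
\begin{equation*}
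m^{-1/2}\bigl(|a_1|,\ \langle G,u\rangle,\ |G_\perp|,\ |S|\bigr)\to\bigl(\sqrt T,\ 0,\ 1,\ \sqrt Q\bigr)\quad\text{in }L^2 .
\end{equation*}
By \eqref{eq:energy}, $\Exp|X_1|^2/m$ converges to the left side of \eqref{eq:power}.

In each of the other $2\ell-2$ rounds, $\Exp|X_1|^2/m\le3(T+\sigma^2+Q)$. These rounds contribute nothing to the average as $L\to\infty$. Any vanishing excess over $P_1$ is removed by idling.

{\bf Analysis of the rates}. Let $A_i$ consist of the $Lk$ messages of Transmitter~$i$. They are independent of each other, of $\Omega$ and of the other users' messages. Hence
\begin{equation*}
I(A_i;\tilde Y\mid A_{i+1},\ldots,A_K,\Omega)\ge Lk\,I(W_i;\hat W_i)\ge Lm(R_i^\circ-\epsilon).
\end{equation*}
The strategy has length $(L+\ell-1)m$ and link rate $(\log M)/m\to h$. Apply Lemma~\ref{lem:concat} and then Lemma~\ref{lem:link}. Letting $k\to\infty$, $L\to\infty$ and $\epsilon\to0$ gives $R^\circ-he_1\in\CC(P_1)$. This proves Theorem~\ref{thm:inner}.

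\begin{rem}
The rotation is common to all users, so it preserves the correlation built by the clean code. Aligning $a_1$ with $S$ therefore also correlates the uninformed inputs with the current interference, which those transmitters do not observe.
\end{rem}

\begin{rem}
The quantity $h$ is the usual covering rate of dirty paper coding \cite{Costa}. Paying rate to coordinate an uninformed terminal with a state appears in \cite{GHN,PSS}, and moving the interference onto a codeword appears in \cite{MK}. What is added here is a way to do this for signals that feedback has already determined.
\end{rem}

\begin{rem}
The proof of Theorem~\ref{thm:inner} works for any i.i.d.\ interference with mean zero and variance $Q$. The converse below needs it to be Gaussian.
\end{rem}

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

{\bf First inclusion}. The idea is to regard the interference as an extra message of Transmitter~1. The bound \eqref{eq:leak} on its rate is of a kind used in \cite{SCCK,SSV,PZEK}.

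Take a sequence of reliable codes of rates $R$. For the code of length $n$, put
\begin{equation*}
\gamma=-\frac1{n\sqrt Q}\sum_t\Exp[X_{1,t}S_t],\qquad V_t=X_{1,t}+S_t,\qquad Y'_t=V_t+Z_t .
\end{equation*}
By Cauchy--Schwarz, $|\gamma|\le\sqrt{P_1}$. The noise $Z_t$ is independent of $(V_t,S_t)$. In the notation \eqref{eq:par} we therefore have
\begin{equation*}
\frac1n\sum_t\Exp V_t^2\le p+q,\qquad
\frac1n\sum_t\Exp Y_t'^2\le\Sigma,\qquad
\frac1n\sum_t\Exp[S_tY'_t]=\sqrt Q(\sqrt Q-\gamma).
\end{equation*}
The estimate $\sqrt Q(\sqrt Q-\gamma)Y'_t/\Sigma$ of $S_t$ thus has average squared error at most $Q(1-q/\Sigma)=Qg$. The Gaussian rate--distortion bound gives $I(S^n;Y'^n)\ge\frac n2\log(1/g)$.

Let $W=(W_1,\ldots,W_K)$. The uninformed inputs are functions of $(W,Y^n)$, and hence so is $Y'^n$. Since $S^n$ is independent of $W$,
\begin{equation}\label{eq:leak}
I(S^n;Y^n\mid W)=I(S^n;W,Y^n)\ge I(S^n;Y'^n)\ge\frac n2\log\frac1g .
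\end{equation}

Now view the same code as a strategy for the clean channel with noise variance $N$. Transmitter~1 has $A_1=(W_1,S^n)$ and sends $V_t$, with power at most $p+q$. The others have $A_i=W_i$. Fano's inequality and \eqref{eq:leak} give
\begin{align*}
I(A_i;Y^n\mid A_{i+1},\ldots,A_K)&\ge nR_i-o(n)\qquad(i\ge2),\\
I(A_1;Y^n\mid A_2,\ldots,A_K)&\ge\max\{nR_1-o(n),0\}+\frac n2\log\frac1g .
\end{align*}
By Lemma~\ref{lem:concat}, the set \eqref{eq:Ro} contains tuples converging to $R$. So $R\in\Ro(P_1)$.

{\bf Second inclusion}. Fix $\gamma$. In Theorem~\ref{thm:inner} choose $T=\Sigma$, $\sigma=0$ and $\sin^2\phi=q/\Sigma$. Then $h=\frac12\log(1/g)<\Cg(\Sigma/N)$. The left side of \eqref{eq:power} equals
\begin{equation*}
\Sigma+Q-2\sqrt{Qq}=p+N+(\sqrt Q-\sqrt q)^2\le P_1+N,
\end{equation*}
because $|\sqrt Q-\sqrt q|\le|\gamma|$. Since $\CC_0(p+q,N)\subseteq\CC_0(\Sigma,N)$, each set in \eqref{eq:Ro} lies in $\CC(P_1+N)$. The last assertion follows by idling with $\epsilon=N/P_1$.

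\subsection{Proof of Theorem~\ref{thm:cap}}\label{sec:cap}

{\bf A common form for the two bounds}. Fix $\gamma$ and $0<\nu\le N/g$. Put
\begin{equation}\label{eq:nu}
T=\Sigma-\nu,\qquad h=\frac12\log\frac N{g\nu}.
\end{equation}
Use \eqref{eq:ozarow} and $g\Sigma=p+N$. The condition $R+he_1\in\CC_0(T,\nu)$ then says that, for some $\lambda\in[0,1]$,
\begin{align}
R_1&\le\tfrac12\log\frac{N+p-g\lambda^2T}{N},\label{eq:B1}\\
R_1+R_2&\le\Cg\Bigl(\frac{p+gP_2+2g\lambda\sqrt{TP_2}}{N}\Bigr),\label{eq:B2}\\
R_2&\le\Cg\Bigl(\frac{(1-\lambda^2)P_2}{\nu}\Bigr).\label{eq:B3}
\end{align}
As $R_1\ge0$, we can write $g\lambda^2T=r^2p$ with $r\in[0,1]$. Then \eqref{eq:B1} and \eqref{eq:B2} become \eqref{eq:A1} and \eqref{eq:A2}, \emph{whatever the value of $\nu$}. Conversely, when $p>0$, every $r\in[0,1]$ arises in this way, because $gT=p+N-g\nu\ge p$.

The choice $\nu=N$ is the outer bound \eqref{eq:Ro}. The set $\mathcal A$ is compact, so $\CC(P_1)\subseteq\mathcal A$.

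{\bf An achievable value of $\nu$}. Let $p>0$. In Theorem~\ref{thm:inner} choose
\begin{equation*}
\tan\phi=\frac{\sqrt{pq}}{p+N},\qquad
\sqrt T=\sqrt q\sin\phi+\sqrt p\cos\phi,\qquad
\sigma=\sqrt q\cos\phi-\sqrt p\sin\phi=\frac{N\sqrt q\cos\phi}{p+N}.
\end{equation*}
This corresponds to Costa's coefficient $p/(p+N)$. The left side of \eqref{eq:power} is $p+(\sqrt Q-\sqrt q)^2\le P_1$, and $T+\sigma^2=p+q$. With $z=\cos^2\phi$,
\begin{equation*}
\nu=N+\sigma^2=Nz\Bigl(1+\frac{pq+Nq}{(p+N)^2}\Bigr)=\frac{Nz}g .
\end{equation*}
Thus \eqref{eq:nu} holds, $gT=p+N(1-z)$, and $\Cg(T/\nu)-h=\Cg(p/N)>0$. So Theorem~\ref{thm:inner} applies.

Call the pair that meets \eqref{eq:A1} and \eqref{eq:A2} with equality the \emph{corner} of $(\gamma,r)$. It is achievable if it satisfies \eqref{eq:B3}, that is, if
\begin{equation}\label{eq:test}
\frac{\bigl(r\sqrt p+\sqrt{gP_2}\bigr)^2}{N+(1-r^2)p}\le\frac{gP_2}{Nz}\cdot\frac{(1-r^2)p+N(1-z)}{p+N(1-z)} .
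\end{equation}

{\bf Only corners matter}. Fix $R_1\in[0,\Cg(P_1/N)]$, and choose $(\gamma,r)$ to maximize the right side of \eqref{eq:A2} subject to \eqref{eq:A1}. Raising $r$ cannot lower that side, so we may take \eqref{eq:A1} with equality. Then $r^2p=p-N(e^{2R_1}-1)$, and $\gamma$ maximizes
\begin{equation}\label{eq:obj}
p+gP_2+2\sqrt{gP_2\bigl(p-N(e^{2R_1}-1)\bigr)}
\end{equation}
subject to $p\ge N(e^{2R_1}-1)$. The corner of this $(\gamma,r)$ has the largest $R_2$ that $\mathcal A$ allows at $R_1$. It remains to check $p>0$ and \eqref{eq:test} for one such maximizer.

{\bf Proof of (ii)}. As $R_1\uparrow\Cg(P_1/N)$, condition \eqref{eq:A1} forces $(\gamma,r)\to(0,0)$. At that point $p=P_1$, and \eqref{eq:test} is strict because $Nz<N+p$. The claim follows by continuity.

{\bf Proof of (i)}. Put $\bar P=P_1+N$. Since $\bar P^2\ge4NP_1$, condition \eqref{eq:range} implies $Q\ge20\bar P$.

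The expression \eqref{eq:obj} increases with both $p$ and $g$. Replacing a negative $\gamma$ by $|\gamma|$ keeps $p$ and raises $g$. Moreover,
\begin{equation*}
g=\frac{\bar P-\gamma^2}{Q+\bar P-2\gamma\sqrt Q},\qquad
\frac{dg}{d\gamma}=\frac{2(\gamma\sqrt Q-\bar P)(\gamma-\sqrt Q)}{\Sigma^2}.
\end{equation*}
So both $p$ and $g$ decrease on $\bar P/\sqrt Q\le\gamma\le\sqrt{P_1}$. We may therefore take $0\le\gamma\le\bar P/\sqrt Q$. By \eqref{eq:range},
\begin{equation}\label{eq:pq}
p\ge P_1-\frac{\bar P^2}{Q}\ge0.8P_1,\qquad q\ge Q\Bigl(1-\frac{\bar P}{Q}\Bigr)^2\ge0.9Q\ge18\bar P .
\end{equation}

The left side of \eqref{eq:test} is at most $(\sqrt p+\sqrt{gP_2})^2/N$. The right side is at least
\begin{equation*}
\frac{gP_2(1-z)}{z(p+N)}=\frac{gP_2\,pq}{(p+N)^3}.
\end{equation*}
Taking square roots and using $1/g=\Sigma/(p+N)$, we see that it suffices to prove
\begin{equation}\label{eq:suff}
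\sqrt{\frac{(p+N)^3}{Npq}}+\sqrt{\frac{(p+N)^2}{NP_2}\cdot\frac\Sigma q}\le1 .
\end{equation}
By \eqref{eq:range} and \eqref{eq:pq}, the first term is at most $(5\cdot0.8\cdot0.9)^{-1/2}<0.53$. Since $\Sigma/q\le1+\bar P/q\le19/18$, the second is at most $(19/90)^{1/2}<0.46$. This proves \eqref{eq:suff}.

\subsection{Proof of Theorem~\ref{thm:face}}

{\bf Converse}. For $K=2$, the set \eqref{eq:Ro} is described by \eqref{eq:B1}--\eqref{eq:B3} with $\nu=N$. It is already closed, since $(\gamma,\lambda)$ ranges over a compact set and the bounds are continuous. If $R_2=\Cg(P_2/N)$, then \eqref{eq:B3} forces $\lambda=0$. Now \eqref{eq:B2} gives the stated bound.

{\bf Achievability}. We use decode-and-forward, in the manner of \cite{CL,BL}. Take a maximizing $\gamma$, and put $h=\Cg(P_2/N)-\Cg(P_2/\Sigma)$. Because
\begin{equation*}
\Cg\Bigl(\frac{p+gP_2}{N}\Bigr)=\Cg\Bigl(\frac pN\Bigr)+\Cg\Bigl(\frac{P_2}\Sigma\Bigr),
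\end{equation*}
we must achieve $(\Cg(p/N)-h,\ \Cg(P_2/N))$ when $\Cg(p/N)\ge h$. If $h=0$, then $p=q=0$, and sending $X_1=-S$ suffices. So assume $h>0$, which gives $p>0$, and fix a small $\epsilon>0$.

Transmitter~1 sends $X-\gamma S/\sqrt Q$. Here $X$ is a dirty paper codeword \cite{Costa} of power $p$ and rate $\Cg(p/N)-\epsilon$, designed for the residual interference $(1-\gamma/\sqrt Q)S$. In Costa's construction $X$ is asymptotically orthogonal to $S$. Hence the empirical powers of $X_1$ and $X_1+S+Z$ tend to $P_1$ and $\Sigma$. Transmitter~2 uses an independent Gaussian codebook of rate $\Cg(P_2/N)-3\epsilon$, split into equal bins with a bin index of rate $h-2\epsilon$.

From the feedback, Transmitter~1 obtains $X_2+Z$ and decodes $W_2$. It announces the bin index over a link. The bin has rate $\Cg(P_2/\Sigma)-\epsilon$, so the receiver decodes $W_2$ by treating $X_1+S+Z$ as noise \cite{Lapidoth}. It then subtracts $X_2$ and decodes $W_1$.

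Truncation and idling, as in Lemma~\ref{lem:concat}, enforce the power constraints for every realization. The rate of Transmitter~1 exceeds the link rate, so Lemma~\ref{lem:link} gives
\begin{equation*}
\bigl(\Cg(p/N)-h+\epsilon,\ \Cg(P_2/N)-3\epsilon\bigr)\in\CC(P_1).
\end{equation*}
Letting $\epsilon\to0$ completes the proof.

\section{Conclusions}\label{sec:conclude}

With feedback, one informed transmitter can make the interference part of its own signal in any clean feedback code, at an explicit cost in its own rate. For any number of users this is optimal to within one noise power at that transmitter. For two users it gives the whole capacity region under \eqref{eq:range}, including the helper capacity \eqref{eq:sum}.

Outside that range, the two-user bounds of Section~\ref{sec:cap} share their constraints on $R_1$ and $R_1+R_2$. They differ only in the constraint \eqref{eq:B3} on $R_2$, where the outer bound has $\nu=N$ and the inner bound has $\nu=N+N^2q/((p+N)^2+pq)$. The exact boundary where that constraint is active remains open, apart from the face in Theorem~\ref{thm:face}.

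\end{document}
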